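\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The classification boundary of a random deep neural network\\ is close but hard to locate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many bits of an $n$-bit string must be flipped to change its classification by a random deep ReLU network, when the bits are chosen after $q$ adaptive queries to the binary classifier. De Palma, Kiani and Lloyd studied the two extreme cases: random flips, of which order $n$ are needed, and optimal flips, of which order $\sqrt{n/\ln n}$ are needed. We find the curve between them, with exact constants. For networks without biases, the number of flips has a sharp threshold whose average is asymptotic to $\pi n/(8q)$ for $1\ll q\ll\sqrt n$, and to $\sqrt{n/(2\pi\ln(q^2/n))}$ for $\sqrt n\ll q\le n$. The lower bound applies to every algorithm, and an explicit algorithm attains it. Both results hold at finite width, as soon as the hidden layers are as wide as the input. At infinite width we also prove the bound $n/4$ for random flips, which had been obtained heuristically.
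\end{abstract}

\section{Introduction}
A deep neural network with random weights defines a probability distribution on the binary classifiers of bit strings. Valle-P\'erez, Camargo and Louis \cite{VCL} proposed that this distribution favors simple functions, and that this explains why deep networks generalize. De Palma, Kiani and Lloyd \cite{DKL} gave simplicity a geometric meaning. For infinitely wide networks, they showed that the distance from a given string of $n$ bits to the opposite class is at least of order $\sqrt{n/\ln n}$, and that flipping bits in random order takes order $n$ steps on average to reach that class.

The two scales differ by more than a factor $\sqrt n$, and what separates them is knowledge of the classifier. The first allows the flips to depend on the whole truth table, while the second uses none of it. It is therefore natural to ask how far the bound for random flips extends to flips chosen after reading part of the table. Equivalently, by how much can the bound $\sqrt{n/\ln n}$ be improved against someone who has to find the closest string by trial?

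\subsection{Our contribution}
We answer this question to leading order. A search may ask for the classification of $q$ strings, chosen adaptively anywhere in the cube, and must then return a string classified differently from the given one. The achievable Hamming distance has a sharp threshold, which depends on the network only through its output on the given string. For ReLU networks without biases, the results are as follows.
\begin{itemize}
\item No search beats the threshold (Theorem~\ref{thm:lower}). Its average is $\pi n/(8q)$ for $1\ll q\ll\sqrt n$, and is asymptotic to $\sqrt{n/(2\pi\ln(q^2/n))}$ for $\sqrt n\ll q\le n$.
\item An explicit deterministic search attains the threshold in both ranges (Theorem~\ref{thm:upper}), so neither constant can be improved.
\item At infinite width, random flips take at least $n/4$ steps on average, for every $n$ (Theorem~\ref{thm:random}). Ref.~\cite{DKL} proves a linear bound with an unspecified constant, and obtains $1/4$ from a heuristic.
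\end{itemize}
The value of a query thus changes abruptly at $q\approx\sqrt n$. Below this point, doubling the number of queries halves the distance. Above it the gain is logarithmic: with $q=n^\alpha$ and $1/2<\alpha\le1$, the best search exceeds the distance to the closest string by the factor $1/\sqrt{2\alpha-1}$. Reaching that distance up to a factor $1+o(1)$ takes $n^{1-o(1)}$ queries, although the closest string can be specified with $O(\sqrt{n\ln n})$ bits.

Theorems~\ref{thm:lower} and~\ref{thm:upper} do not use the Gaussian process approximation. In particular, they cover the networks of width $n$ simulated in \cite{DKL}.

\subsection{Further related works}
For real inputs, the distance to the boundary of a random network is bounded from below in \cite{DKL2}, and gradient methods are shown to find nearby points of the opposite class in \cite{DS,BCGT,BBC,MW}. These works do not restrict access to the network. Our Lemma~\ref{lem:J} is a version of the local linearity estimates on which \cite{BCGT,BBC,MW} rest.

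The closest lower bounds we know are due to G{\l}uch and Urbanke \cite{GU}, who proposed the number of queries as a way to interpolate between black-box and white-box attacks. They treat other classifiers, and their method counts the possible outputs of the attacker. In our setting this count loses a factor $\pi\ln2$ for $q\ll\sqrt n$, and adds nothing to \cite{DKL} for $q\gg\sqrt{n\ln n}$. On the algorithmic side, Croce et al.\ \cite{SRS} analyze a random search for sparse perturbations of a linear model whose real output is visible, and sparse attacks that see only the class are studied empirically in \cite{VAR}. We are not aware of an earlier determination of the optimal trade-off between queries and flipped bits.

Several of our ideas have precedents. Bisecting to the boundary and probing there is standard in decision-based attacks \cite{CJW}. The factor $\pi/2$ is known as the cost of estimating a scalar Gaussian mean from one-bit measurements \cite{KD}. The limited value of adaptive linear measurements for locating large coordinates is the theme of \cite{ACD}, for sparse signals in noise. Our search freezes the coordinates of a random walk when they hit a barrier, as Lovett and Meka \cite{LM} do in discrepancy theory.

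\section{Setup and query model}\label{sec:setup}
We use the network of \cite{DKL}. With $\tau(t)=\max(0,t)$, let
\begin{equation}
\phi^{(1)}(y)=W^{(1)}y+b^{(1)},\qquad \phi^{(l)}(y)=W^{(l)}\tau\big(\phi^{(l-1)}(y)\big)+b^{(l)},\quad l=2,\ldots,L+1,
\end{equation}
where $W^{(l)}$ has size $n_l\times n_{l-1}$, $n_0=n$ and $n_{L+1}=1$. All parameters are independent centered Gaussians, with variance $\sigma_w^2/n_{l-1}$ for the weights and $\sigma_b^2$ for the biases. The output is $\phi=\phi^{(L+1)}$. The class $\psi(y)$ of $y\in\{-1,1\}^n$ is $1$ if $\phi(y)\ge0$ and $-1$ otherwise. The numbers $L\ge1$, $\sigma_w>0$ and $\sigma_b\ge0$ are fixed, and the widths $n_1,\ldots,n_L$ are \emph{arbitrary integers not smaller than $n$}.

At infinite width, $\phi$ becomes a centered Gaussian process with covariance $Q\,F(y\cdot y'/n)$, where $F(1)=1$ \cite{DKL}. Here $Q=Q_{L+1}$ and
\begin{equation}
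Q_1=\sigma_w^2+\sigma_b^2,\qquad Q_{l+1}=\tfrac12\sigma_w^2Q_l+\sigma_b^2,\qquad Q\,F'(1)=\sigma_w^2\left(\sigma_w^2/2\right)^L .
\end{equation}
We have $F'(1)\le1$, with equality if $\sigma_b=0$.

Fix a string $x$. We measure its margin in units of the typical effect $\kappa$ of one flip:
\begin{equation}
\kappa=2\sqrt{Q\,F'(1)/n},\qquad \theta=|\phi(x)|/\kappa .
\end{equation}
The output $\phi(x)$ has variance $Q$ and is asymptotically Gaussian (Appendix~\ref{app:lin}). Hence $\theta/\sqrt n$ converges in law to a strictly positive random variable.

A \emph{$q$-query search} is a possibly randomized procedure that knows $x$ and the law of the network, asks adaptively for at most $q$ values of $\psi$, and returns a string $y$. It \emph{succeeds} if $\psi(y)\ne\psi(x)$. We denote the Hamming distance by $h(x,y)$.

All limits are for $n\to\infty$, and ``w.h.p.'' means with probability tending to one. The symbols $O_P$ and $o_P$ denote bounds in probability. Positive constants $c,C$ depend only on $L,\sigma_w,\sigma_b$ and may change from line to line. The standard Gaussian distribution function is $\Phi$.

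\section{Theoretical results}
We say that a sequence $q=q_n$ has \emph{few queries} if $q\to\infty$ and $q/\sqrt n\to0$, and \emph{many queries} if $q/\sqrt n\to\infty$. With $\bar q=\min(q,n)$, the threshold is
\begin{equation}\label{eq:hstar}
h^*_q=\frac{\pi\,\theta^2}{2q}\quad\text{(few queries)},\qquad\qquad h^*_q=\frac{\theta}{\sqrt{\ln(\bar q^2/n)}}\quad\text{(many queries)}.
\end{equation}
Its average in the two cases is
\begin{equation}
\E h^*_q=\frac{\pi n}{8F'(1)\,q},\qquad\qquad \E h^*_q\sim\sqrt{\frac{n}{2\pi F'(1)\ln(\bar q^2/n)}} .
\end{equation}
For $q\ge n$, the threshold coincides with the distance to the closest string given in \cite{DKL}.

\subsection{Lower bound for every search}
Our first result limits all searches, whatever their running time. It is proved in Appendix~\ref{app:lower}.
\begin{thm}[lower bound]\label{thm:lower}
Let $q$ have few or many queries, and let $\epsilon>0$. For every sequence of $q$-query searches,
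\begin{equation}
\PP\left(\psi(y)\ne\psi(x),\;h(x,y)\le(1-\epsilon)\,h^*_q\right)\to0 .
\end{equation}
With many queries, this remains true if each query reveals the real number $\phi$ instead of its sign.
\end{thm}

\subsection{An optimal search}
Our second result shows that the bound is attained. It is proved in Appendix~\ref{app:upper}.
\begin{thm}[optimal search]\label{thm:upper}
Let $q$ have few or many queries, and let $\epsilon>0$. There is a sequence of deterministic $q$-query searches such that
\begin{equation}
\PP\left(\psi(y)\ne\psi(x),\;h(x,y)\le(1+\epsilon)\,h^*_q\right)\to1 .
\end{equation}
\end{thm}
The search sees only classes. In particular, it is not told $\theta$.

\begin{rem}
The estimates in the proofs are uniform in the widths, and the search does not depend on them. Letting the widths tend to infinity for each $n$ shows that both theorems also hold in the Gaussian process model of \cite{DKL}.
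\end{rem}

\subsection{Random bit flips}
Let $x=x^{(0)},\ldots,x^{(n)}=-x$ be obtained by flipping the bits one at a time, in an order independent of the network. Let $T_n$ be the first $i$ with $\psi(x^{(i)})\ne\psi(x)$, or $n$ if there is none. The following is proved in Appendix~\ref{app:random}.
\begin{thm}[random flips]\label{thm:random}
At infinite width, for every $n$, the variable $T_n/n$ stochastically dominates the law on $[0,1]$ with density $\frac2\pi\sqrt{(1-t)/t}$. In particular, $\E T_n\ge n/4$.
\end{thm}

\subsection{Heuristic argument}
We explain informally where \eqref{eq:hstar} comes from. Near $x$ the network is almost linear. Flipping a set $S$ of bits moves the output towards zero by about $\kappa\sum_{i\in S}g_i$, where $g$ is a standard Gaussian vector. If $\mu$ is the mean of $g$ given the answers, the search needs $\sum_{i\in S}\mu_i\ge\theta$.

A query tells on which side of a hyperplane $g$ lies. It raises $\|\mu\|^2$ on average by at most $2/\pi$, the squared mean of the absolute value of a standard Gaussian. The Cauchy--Schwarz inequality then gives $\theta^2\le2q|S|/\pi$. For equality, $\mu$ must be almost constant on $S$ and have negligible norm outside $S$. We arrange this with a tournament. The bits are split repeatedly into competing teams, the winners gain a point and the losers lose one. A bit is discarded at score $-1$ and selected at a large score $M$. The selected bits are a fraction $1/(M+1)$ of the total, but they carry a fraction $M/(M+1)$ of the squared norm of the scores.

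The teams have size of order $n/q^2$, so the tournament ceases to exist at $q\approx\sqrt n$. From then on it is best to test single bits. The best $\sqrt n$ or so among $q$ tested bits have $g_i\approx\sqrt{2\ln(q/\sqrt n)}$, which gives the second formula.

\section{Conclusions}
The two notions of insensitivity in \cite{DKL} are the ends of one curve. The linear bound for random flips extends to every $q$-query search at the cost of a factor of order $q$, and this cost is unavoidable for $q\ll\sqrt n$. Beyond that point the bound $\sqrt{n/\ln n}$ improves exactly by replacing $\ln n$ with $\ln(q^2/n)$, until $q$ reaches $n$.

We have not determined the constant when $q/\sqrt n$ has a finite positive limit. Our results are asymptotic, and we have not optimized the search for moderate $n$. It would also be interesting to know what happens for hidden layers much narrower than the input, and for trained networks.

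\appendix
\section{Local linearity}\label{app:lin}
By symmetry we take $x=(1,\ldots,1)$. We write $x^S$ for $x$ with the bits in $S$ flipped, and $a(S)=\sum_{i\in S}a_i$ for a vector $a$. Put
\[
f(S)=\big(\phi(x)-\phi(x^S)\big)/\kappa .
\]
Let $v_0(y)=(\sigma_wy/\sqrt n,\,\sigma_b)$ and $v_l(y)=(\sigma_w\tau(\phi^{(l)}(y))/\sqrt{n_l},\,\sigma_b)$. Then
\[
\phi^{(l)}(y)=\Gamma_l\,v_{l-1}(y),\qquad \phi(y)=\xi\cdot v_L(y),
\]
where the \emph{hidden layers} $\Gamma_1,\ldots,\Gamma_L$ and the vector $\xi$ have independent standard Gaussian entries.

Diagonal matrices $D_1,\ldots,D_L$ define a linear map $e\mapsto p_L$ on $\R^n$ through
\[
p_0=(e,0),\qquad p_l=\big(\sqrt{2/n_l}\,D_l\Gamma_l\,p_{l-1},\,0\big).
\]
We call this map $J(y)$ when $(D_l)_{jj}=\one[\phi^{(l)}_j(y)>0]$. We call it $J(y,y')$ when $(D_l)_{jj}$ is the slope of the chord of $\tau$ between $\phi_j^{(l)}(y)$ and $\phi_j^{(l)}(y')$, taken to be the previous indicator if these numbers are equal. Then $v_L(y')-v_L(y)=\frac\kappa2J(y,y')(y'-y)$, so for disjoint sets $U,G$,
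\begin{equation}\label{eq:secant}
f(U\cup G)-f(U)=\xi\cdot J(x^U,x^{U\cup G})\one_G .
\end{equation}
The normalized gradient at $x^U$ is $g^U=J(x^U)^\top\xi$, and we put $g=g^\emptyset$.

\begin{lem}\label{lem:J}
Fix strings $y,y'$ with $h(y,y')\le d$, a unit vector $e$, and $1\le u\le cn$. Let $\tilde J$ be $J(y')$ or $J(y,y')$. With probability at least $1-C\exp(-u)$,
\[
\big|\|J(y)e\|-1\big|\le C\sqrt{u/n},\qquad \|(\tilde J-J(y))e\|\le C\left(\tfrac{d+u}n\right)^{1/8}.
\]
Moreover, w.h.p.\ the operator norms of all the $2^n$ maps $J(y)$ are at most $C$.
\end{lem}
\begin{proof}
Let $D_l,p_l$ refer to $J(y)$ and $\tilde D_l,\tilde p_l$ to $\tilde J$, and put $\delta=\sqrt{u/n}$. We show by induction on $l$ that, with the stated probability,
\begin{gather*}
\big|\|v_l(y)\|^2-Q_{l+1}\big|\le C\delta,\qquad \|v_l(y)-v_l(y')\|^2\le Cd/n,\\
\big|\|p_l\|^2-1\big|\le C\delta,\qquad \|\tilde p_l-p_l\|\le C\left(\tfrac{d+u}n\right)^{1/8}.
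\end{gather*}
This is clear for $l=0$. Condition on the layers before $l$, and write $v,v',p,\tilde p$ for the vectors at level $l-1$. Suppose that $X_j=X(\rho_j)$ is a function of the $j$-th row $\rho_j$ of $\Gamma_l$ with $|X(\rho)|\le|\rho\cdot a|$ for a fixed vector $a$. Since $n_l\ge n$, Bernstein's inequality for subexponential variables \cite{V} gives
\[
\Big|\tfrac1{n_l}\textstyle\sum_jX_j^2-\E X_1^2\Big|\le C\delta\|a\|^2
\]
with probability at least $1-2\exp(-u)$. We apply this to the five variables
\[
\tau(\rho\cdot v),\quad \tau(\rho\cdot v)-\tau(\rho\cdot v'),\quad D\,\rho\cdot p,\quad \tilde D\,\rho\cdot(\tilde p-p),\quad(\tilde D-D)\,\rho\cdot p,
\]
where $D,\tilde D\in[0,1]$ are the diagonal entries determined by the row $\rho$.

For small $c$ we have $\|v\|^2\ge Q_l/2$. By the symmetry $\rho\to-\rho$, the first and third variables have second moments $\|v\|^2/2$ and $\|p\|^2/2$. The second and fourth have second moments at most $\|v-v'\|^2$ and $\|\tilde p-p\|^2$. The fifth vanishes unless exactly one of $\rho\cdot v$ and $\rho\cdot v'$ is positive, an event of probability at most $C\|v-v'\|/\|v\|\le C\sqrt{d/n}$. By the Cauchy--Schwarz inequality, its second moment is at most $C(d/n)^{1/4}$. The first three variables give the first three bounds at level $l$. The entries of $\tilde p_l-p_l$ are $\sqrt{2/n_l}$ times the sum of the last two, which gives the fourth bound.

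Finally, $\|p_l\|^2\le2\|\Gamma_lp_{l-1}\|^2/n_l\le20\|p_{l-1}\|^2$ except with probability $\exp(-3n)$, by the Chernoff bound for $\chi^2$. A union bound over all $y$, and over $e$ in a $\frac12$-net of the sphere with at most $5^n$ points, proves the last claim.
\end{proof}

The proof shows that $\|v_L(x)\|^2\to Q$ in probability, so $\phi(x)$ is asymptotically Gaussian. The same symmetry gives $\E\phi(x)^2=Q$. In particular, every term $o_P(\sqrt n)$ is $o_P(\theta)$.

\begin{lem}\label{lem:lin}
Let $u\to\infty$ with $u=o(n)$. Take a deterministic family of at most $\exp(u)$ pairs $(U,G)$ of disjoint sets with $|G|\le d$. W.h.p.\ all of them satisfy
\[
|g^U(G)|\le C\sqrt{du},\qquad \big|f(U\cup G)-f(U)-g^U(G)\big|\le C\sqrt{du}\left(\tfrac{d+u}n\right)^{1/8}.
\]
\end{lem}
\begin{proof}
By \eqref{eq:secant}, both quantities have the form $|\xi\cdot a|$, where $a$ depends only on the hidden layers. Lemma~\ref{lem:J} with parameter $2u$ bounds $\|a\|$ for all pairs at once. Given the hidden layers, $|\xi\cdot a|\le2\sqrt u\,\|a\|$ except with probability $2\exp(-2u)$, and a union bound concludes.
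\end{proof}

Taking $d=\sqrt n$ and $u=\sqrt n\ln(n+1)$, we obtain
\begin{equation}\label{eq:unif}
\max_{|S|\le\sqrt n}|f(S)-g(S)|=o_P(\sqrt n).
\end{equation}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
By fixing the best random seed, we may assume that the search is deterministic. Let $x^S$ be its output. Success implies $|f(S)|\ge\theta$.

\subsection{Few queries}
\begin{lem}\label{lem:half}
Let $\xi$ be a standard Gaussian vector. Ask adaptively $q$ questions, each of the form ``does $\xi$ lie in this half-space?'', and let $a$ be a vector of norm at most one determined by the answers. Then
\[
|\xi\cdot a|\le\sqrt{2q/\pi}+O_P(q^{1/4}),
\]
uniformly in the dimension and in the strategy.
\end{lem}
\begin{proof}
Let $\cF_j$ be generated by the first $j$ answers. Given $\cF_j$, the law of $\xi$ is the Gaussian measure restricted to a convex set. Marginals of log-concave functions are log-concave \cite{P}. Hence, for a unit vector $e$, the conditional density of $\xi\cdot e$ is $\Phi'$ times a log-concave function. By Caffarelli's contraction theorem \cite{C}, any such density is that of $T(\zeta)$, where $\zeta$ is a standard Gaussian and $T$ is nondecreasing and $1$-Lipschitz. In particular,
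\begin{equation}\label{eq:var}
\Var(\xi\cdot e\mid\cF_j)\le1 .
\end{equation}

Put $\mu_j=\E(\xi\mid\cF_j)$ and $\Delta_j=\mu_j-\mu_{j-1}$. Condition on $\cF_{j-1}$, and let $A$ be the event that the $j$-th answer is yes, with probability $p$. If $p\in\{0,1\}$, then $\Delta_j=0$. Otherwise write $p=\Phi(-t)$ and $b=\Cov(\xi,\one_A)$, so that $\Delta_j=b\,(\one_A-p)/(p(1-p))$. For every unit vector $e$,
\[
b\cdot e\le\Cov\big(T(\zeta),\one[\zeta>t]\big)\le\Cov\big(\zeta,\one[\zeta>t]\big)=\Phi'(t).
\]
The first inequality holds because the upper tail maximizes the covariance among events of probability $p$. The second holds because $\zeta-T(\zeta)$ is nondecreasing in $\zeta$. Thus $\|b\|\le\Phi'(t)$.

The square $[-|t|,|t|]^2$ lies in the disc of radius $\sqrt2|t|$. Comparing their Gaussian measures gives $(1-2p)^2\le1-\exp(-t^2)$, that is, $4p(1-p)\ge2\pi\Phi'(t)^2$. Therefore
\begin{equation}\label{eq:inc}
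\E\big(\|\Delta_j\|^2\mid\cF_{j-1}\big)\le\frac2\pi,\qquad \E\big(\|\Delta_j\|^4\mid\cF_{j-1}\big)\le\sup_t\left(\frac{\Phi'(t)^4}{\Phi(t)^3}+\frac{\Phi'(t)^4}{\Phi(-t)^3}\right)<\infty .
\end{equation}

Now expand
\[
\|\mu_q\|^2=\sum_j\|\Delta_j\|^2+2\sum_j\mu_{j-1}\cdot\Delta_j .
\]
By \eqref{eq:inc} and Chebyshev's inequality, the first sum is at most $2q/\pi+O_P(\sqrt q)$. The second is a martingale with variance $\sum_j\E(\mu_{j-1}\cdot\Delta_j)^2$. Cut the indices into $O(\sqrt q)$ intervals of length at most $\ell=\lceil\sqrt q\,\rceil$. On the interval starting at $i+1$, \eqref{eq:var} and \eqref{eq:inc} give
\[
\sum_j\E(\mu_i\cdot\Delta_j)^2\le\E\Var(\mu_i\cdot\xi\mid\cF_i)\le\E\|\mu_i\|^2\le q,\qquad \sum_j\E\big((\mu_{j-1}-\mu_i)\cdot\Delta_j\big)^2\le\ell^2 .
\]
The total variance is thus $O(q^{3/2})$, and $\|\mu_q\|^2\le2q/\pi+O_P(q^{3/4})$. Finally, $(\xi-\mu_q)\cdot a=O_P(1)$ by \eqref{eq:var}.
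\end{proof}

Let $d=n/\sqrt q$. W.h.p.\ $h_q^*\le d$, so only outputs with $|S|\le d$ matter. The search has at most $2^q$ possible outputs. By Lemma~\ref{lem:J} with $u=q$, w.h.p.\ all those with $|S|\le d$ satisfy
\[
\|J(x,x^S)\one_S\|\le(1+o(1))\sqrt{|S|}.
\]
Condition on the hidden layers. A query at $y$ asks whether $\xi\cdot v_L(y)\ge0$, and the vector $J(x,x^S)\one_S$ is determined by the answers. By \eqref{eq:secant} and Lemma~\ref{lem:half},
\[
|f(S)|\le(1+o_P(1))\sqrt{2q|S|/\pi}.
\]
Success therefore requires $|S|\ge(1-o_P(1))\,h_q^*$.

\subsection{Many queries}
Put $\lambda=\sqrt{\ln(\bar q^2/n)}$, so that $\lambda\to\infty$ and $\bar q=\sqrt n\exp(\lambda^2/2)$. Let $a_1,\ldots,a_n$ be the columns of $J(x)$, so that $g_i=\xi\cdot a_i$. We condition on hidden layers with $\|J(x)\|\le C$ and $\max_i\|a_i\|^2\le1+o(1)$, which hold w.h.p.\ by Lemma~\ref{lem:J}.

Let $\cF$ be generated by the real values of $\phi$ at the queried strings $y$, and let $\Pi$ be the orthogonal projection onto the span of the corresponding vectors $v_L(y)$. By induction on the queries, given $\cF$ the vector $\xi$ is Gaussian with mean $\Pi\xi$ and covariance $I-\Pi$. Put $m_i=\Pi\xi\cdot a_i$ and $s_i=\|\Pi a_i\|^2$. Since $\Pi J(x)$ has rank at most $\bar q$,
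\[
s_i\le1+o(1),\qquad \textstyle\sum_is_i\le C\bar q .
\]
We have $\E\cosh\lambda g_i=\exp(\lambda^2\|a_i\|^2/2)$ and
\[
\E(\cosh\lambda g_i\mid\cF)=\cosh(\lambda m_i)\exp\big(\lambda^2(\|a_i\|^2-s_i)/2\big).
\]
Hence $\E[\cosh(\lambda m_i)\exp(-\lambda^2s_i/2)]=1$, and
\[
\sum_i\E\Big[(\cosh\lambda m_i-1)\exp(-\lambda^2s_i/2)\Big]=\sum_i\E\Big[1-\exp(-\lambda^2s_i/2)\Big]\le C\lambda^2\bar q .
\]
It follows that $\sum_i\E(\cosh\lambda m_i-1)\le\sqrt n\exp((1+o(1))\lambda^2)$. For large $\lambda$ and every real $m$,
\[
\cosh\lambda m-1\ge\tfrac14\exp\big((1+\epsilon)\lambda^2\big)\,\big(|m|-(1+\epsilon)\lambda\big)_+ .
\]
Therefore $\sum_i(|m_i|-(1+\epsilon)\lambda)_+=o_P(\sqrt n)$, and $|m(S)|\le(1+\epsilon)\lambda|S|+o_P(\sqrt n)$.

W.h.p.\ $h_q^*\le\sqrt n$, so only outputs with $|S|\le\sqrt n$ matter. For these, $g(S)-m(S)$ has conditional mean zero and conditional variance at most $C\sqrt n$. By \eqref{eq:unif}, success then requires
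\[
\theta\le(1+\epsilon)\lambda|S|+o_P(\sqrt n).
\]
Since $1/(1+\epsilon)>1-\epsilon$, the claim follows. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\subsection{A tournament for a linear classifier}
We first solve a problem whose size does not depend on $n$.
\begin{lem}\label{lem:tour}
For every $\epsilon>0$ there are positive integers $K,q_0,r_0$ and a deterministic procedure with the following properties. For a standard Gaussian vector $\gamma\in\R^K$, it asks adaptively at most $q_0$ questions ``is $\gamma(T)>0$?'' about nonempty sets $T\subseteq\{1,\ldots,K\}$. It returns a set $S$ with $|S|\le r_0$ and
\[
\E\gamma(S)\ge(1-\epsilon)\sqrt{2q_0r_0/\pi}.
\]
\end{lem}
\begin{proof}
Fix integers $R\ge M\ge2$, and let $N\to\infty$ along powers of two. Within this proof, limits refer to $N$. Let $\cB$ be Gaussian white noise on $[0,N+N^4\log_2N)$. Every set below is a union of \emph{cells} of the grid of mesh $N^{-6}$. The coordinates of $\gamma$ are the variables $N^3\cB(\text{cell})$.

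\emph{The ideal tournament.} Give each point of $[0,N)$ the score $Z_0=0$. At the start of round $t=1,\ldots,R$, the score is constant on the dyadic intervals of length $2^{1-t}$. Such an interval is active if its score lies strictly between $-1$ and $M$. Divide the active intervals, from left to right, into groups of total length one. For a group $G$, let $G^+$ and $G^-$ be the unions of the left and right halves of its intervals, and put
\[
\chi_G=\one_{G^+}-\one_{G^-},\qquad Y_G=\operatorname{sign}\cB(\chi_G),\qquad Z_t=Z_{t-1}+\textstyle\sum_GY_G\chi_G .
\]
The output is $S=\{Z_R=M\}$.

Whatever the signs $Y_G$ are, the score of a uniform point of $[0,N)$ is a simple random walk stopped at $-1$ or $M$. Hence the active length in each round is an integer once $2^R$ divides $N$, and the groups can be formed. The walk has expected duration $M$, so there are at most $NM$ groups in all. The length of $S$ is $Np$, where $p$ is the probability that the walk stops at $M$ within $R$ steps. As $R\to\infty$, $p\to1/(M+1)$.

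The functions $\chi_G$ of one run are orthonormal. Indeed, those of one round have disjoint supports, and they integrate to zero on each interval of that round, where all the earlier ones are constant. Consequently the variables $\cB(\chi_G)$ are independent standard Gaussians. Conditioning on all the $Y_G$ only fixes the signs of the noise along a fixed orthonormal family, so
\begin{equation}\label{eq:gain}
\E\big(\cB(S)\mid(Y_G)\big)=\sqrt{\frac2\pi}\sum_GY_G\int_S\chi_G=\sqrt{\frac2\pi}\int_SZ_R=\sqrt{\frac2\pi}\,MNp .
\end{equation}

\emph{Using only the allowed questions.} Let $I_1,\ldots,I_{\log_2N}$ be the consecutive intervals of length $N^4$ to the right of $N$. In a given round, let $H$ be the union of the sets $G^-$. With probability $1-o(1)$, all of the following hold:
\begin{itemize}
\item each of the at most $R\,2^{NM}$ possible sets $H$ has $|\cB(H)|\le N^{3/2}$;
\item some $I_j$ has $\cB(I_j)>N^{3/2}$, and some has $\cB(I_j)<-N^{3/2}$;
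\item every cell has noise at most $N^{-2}$ in absolute value;
\item every group of the ideal run has $|\cB(\chi_G)|>N^{-2}$.
\end{itemize}
Ask about $H$ and about each $H\cup I_j$, and choose $j$ for which the two answers differ. Bisection over the initial segments of $I_j$ finds, with $O(\ln N)$ questions, a segment $I$ with $|\cB(H\cup I)|\le N^{-2}$. If there is no such $j$, take $I=\emptyset$. Then, for each group $G$, ask about $(H\setminus G^-)\cup G^+\cup I$. The noise of this set is $\cB(\chi_G)+\cB(H\cup I)$, so on the event above the answer reveals $Y_G$.

This procedure asks at most $q_0=NM+O(\ln N)$ questions and agrees with the ideal run with probability $1-o(1)$. Both outputs belong to a fixed family of at most $2^{NM}$ sets of length $Np$, over which $\E\max\cB(S)^2=O(N^2)$. By the Cauchy--Schwarz inequality, the two values of $\E\cB(S)$ differ by $o(N)$. With $r_0=N^7p$, \eqref{eq:gain} gives
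\[
\frac{\E\gamma(S)}{\sqrt{q_0r_0}}=\frac{\E\cB(S)}{\sqrt{q_0Np}}\to\sqrt{\frac2\pi Mp}\,.
\]
It remains to choose $M$, then $R$, then $N$ large enough.
\end{proof}

\subsection{Reaching the boundary}
We may assume $q\le n$. The first query is $\psi(x)$. By the symmetry $\xi\to-\xi$, it is enough to work conditionally on $\phi(x)>0$, an event whose probability tends to $1/2$. We say that a set $S$ \emph{crosses} if $\psi(x^S)\ne\psi(x)$. We only use that $S$ crosses if $f(S)>\theta$ and does not cross if $f(S)<\theta$.

Fix disjoint sets $P_1,P_2,P_3$ of $\lfloor n/3\rfloor$ bits each. A random set is \emph{admissible} if it takes values in a deterministic family of $q^{O(1)}$ sets of size $o(n)$. For $P\in\{P_1,P_2,P_3\}$, let $\cG_P$ be generated by the sum of the columns of $W^{(1)}$ indexed by $P$ and by all the parameters outside these columns. If $S\cap P=\emptyset$, all the preactivations at $x^S$ are $\cG_P$-measurable. The next lemma says that the bits of $P$ are still fresh after such queries.

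\begin{lem}\label{lem:fresh}
Let $U$ be admissible, $\cG_P$-measurable and disjoint from $P$. On an enlarged probability space,
\[
g_i=\gamma_i+\beta,\qquad g_i^U=\gamma_i'+\beta'\qquad(i\in P),
\]
where $\beta,\beta'=O_P(\sqrt{(\ln q)/n})$. Given $\cG_P$, the pairs $(\gamma_i,\gamma_i')$ are i.i.d.\ centered Gaussians, with $\Var(\gamma_i\mid\cG_P)=1+o_P(1)$ and $\Var(\gamma_i-\gamma_i'\mid\cG_P)=o_P(1)$.
\end{lem}
\begin{proof}
Let $W_i$ be the $i$-th column of $W^{(1)}$. Then $g_i=a\cdot W_i$ and $g_i^U=a'\cdot W_i$ for $\cG_P$-measurable vectors $a,a'$. Let $\bar W$ be the average of the columns in $P$, and let $\bar W'$ be an independent copy of it. The vectors $\hat W_i=W_i-\bar W+\bar W'$, $i\in P$, are i.i.d.\ centered Gaussians independent of $\cG_P$. Put $\gamma_i=a\cdot\hat W_i$ and $\gamma_i'=a'\cdot\hat W_i$.

By Lemma~\ref{lem:lin}, the averages of $g$ and $g^U$ over $P$ are $O_P(\sqrt{(\ln q)/n})$. Let $A$ consist of the columns in $P$ of $J(x)$, or of $J(x^{U'})-J(x)$ for a possible value $U'$ of $U$. By Lemma~\ref{lem:J} with $u=\ln^2n$, w.h.p.\ all these matrices have operator norm at most $C$. Their Frobenius norms satisfy $\|A\|_F^2/|P|=1+o(1)$ in the first case and $\|A\|_F^2/|P|=o(1)$ in the second. Gaussian concentration in $\xi$ \cite{V} gives $\|A^\top\xi\|=\|A\|_F+O(\ln n)$ w.h.p.\ for all of them at once.

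Hence the sample variances of $g$ and $g-g^U$ over $P$ tend to $1$ and $0$ in probability. They equal those of $\gamma$ and $\gamma-\gamma'$. Given $\cG_P$, each of the latter is distributed as the true variance times $\chi^2_{|P|-1}/|P|$, which proves the claim on the variances. The averages of $\gamma$ and $\gamma'$ are then $O_P(n^{-1/2})$, and the bounds on $\beta,\beta'$ follow.
\end{proof}

\begin{lem}\label{lem:cal}
With $o(q)$ queries, all at subsets of $P_1\cup P_2$, one can find an admissible set $U\subseteq P_1\cup P_2$ such that
\[
f(U)-\theta=o_P\big(\max\{1,\sqrt n/q\}\big).
\]
\end{lem}
\begin{proof}
Let $k=\lceil\frac12\log_2q\rceil$. Take $k$ disjoint blocks of size $b=\lfloor n/k^{3/2}\rfloor$ in $P_1$, and query all their $2^k$ unions. Apply Lemma~\ref{lem:fresh} to $P_1$ and the empty set. On the union of the blocks with positive $\gamma$-sum, the $\gamma$-sum is $(1+o_P(1))k\sqrt{b/(2\pi)}$. By the bound on $\beta$ and Lemma~\ref{lem:lin}, the value of $f$ differs from this by $o_P(k\sqrt b)$. Since $k\sqrt b\sim k^{1/4}\sqrt n$, w.h.p.\ some union $B$ crosses. If none does, return the empty set.

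Cut $B$ into at most $q^3$ consecutive chunks of size at most $\ell=\lceil n/q^3\rceil$. Bisection finds, with $O(\ln q)$ queries, a union $U_0$ of initial chunks that does not cross, but crosses once the next chunk is added. There are $q^{O(1)}$ possibilities for this pair. By Lemma~\ref{lem:lin}, $\omega=\theta-f(U_0)$ satisfies $|\omega|\le C\sqrt{\ell\ln q}$ w.h.p. If $q\le n^{1/3}$, we take $U=U_0$.

Otherwise $\ell=1$, and $|\omega|\le C\sqrt s$ with $s=\lceil\ln n\rceil$. Take disjoint sets $G_1,\ldots,G_s,I\subseteq P_2$ of size $s$, and query $U_0\cup G_j\cup\{i\}$ for all $j$ and all $i\in I$. Lemma~\ref{lem:lin}, and Lemma~\ref{lem:fresh} for $P_2$ and $U_0$, give uniformly in $i,j$
\[
f(U_0\cup G_j)-\theta=\gamma'(G_j)-\omega+o_P(1),\qquad f(U_0\cup G_j\cup\{i\})-\theta=\gamma'(G_j)-\omega+\gamma_i'+o_P(1).
\]
By the Glivenko--Cantelli theorem for $(\gamma_i')_{i\in I}$, the fraction of $i\in I$ that give a crossing is $\Phi(\gamma'(G_j)-\omega)+o_P(1)$, uniformly in $j$. Given $\cG_{P_2}$, the number $\omega$ is fixed and the $\gamma'(G_j)$ are independent with variance $(1+o_P(1))s$. Each of them lies within $s^{-1/4}$ of $\omega$ with probability at least $cs^{-3/4}$, so w.h.p.\ one of them does. We take $U=U_0\cup G_j$ for the index $j$ whose fraction is closest to $1/2$. Then $f(U)-\theta=o_P(1)$.
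\end{proof}

From now on, $U$ is the set of Lemma~\ref{lem:cal}, and $\gamma,\gamma',\beta,\beta'$ are given by Lemma~\ref{lem:fresh} for $P_3$ and $U$. It suffices to prove the theorem with $1+O(\epsilon)$ in place of $1+\epsilon$, for $\epsilon\le1/10$.

\subsection{Few queries}
Fix $a>0$. We first construct a $q$-query search $\mathcal S(q,a)$ whose output satisfies
\begin{equation}\label{eq:goal}
|S|\le\frac{\pi a^2n}{2q}\quad\text{always},\qquad\qquad f(S)\ge(1-2\epsilon)\,a\sqrt n\quad\text{w.h.p.}
\end{equation}
Let $K,q_0,r_0$ be as in Lemma~\ref{lem:tour}. After finding $U$, there are enough queries left for $k\sim q/q_0$ copies of that procedure. Put
\[
w=\left\lfloor\frac{\pi a^2n}{2qkr_0}\right\rfloor,
\]
which has order $n/q^2$ and tends to infinity. Give each copy its own $K$ blocks of $w$ bits in $P_3$, all disjoint. This uses $O(n/q)$ bits. When a copy asks about a set $T$ of its blocks, with union $G_T$, answer yes if $U\cup G_T$ crosses. Let $S$ be the union of all the blocks returned by the copies. Then $|S|\le kr_0w$, as required.

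There are $q^{O(1)}$ possible pairs $(U,G_T)$. Apply Lemma~\ref{lem:lin} with $d=Kw$ and $u$ of order $\ln q$, so that $(d+u)/n=O(q^{-2}\ln q)$. Together with Lemmas~\ref{lem:fresh} and~\ref{lem:cal}, it gives a deterministic sequence $\delta_n\to0$ such that w.h.p., for all copies and all $T$,
\[
\big|f(U\cup G_T)-\theta-\gamma'(G_T)\big|\le\delta_n\sqrt w .
\]
Call a copy \emph{good} if $|\gamma(G_T)|>|\gamma(G_T)-\gamma'(G_T)|+\delta_n\sqrt w$ for all nonempty $T$. On the event above, a good copy is told the true sign of $\gamma(G_T)$ at every question. Since $K$ is fixed, Lemma~\ref{lem:fresh} shows that each copy is good with probability $1-o(1)$. By Markov's inequality, only $o_P(k)$ copies are not good.

If every copy were told the true signs, the copies would be i.i.d.\ given $\cG_{P_3}$. By Lemma~\ref{lem:tour} and the law of large numbers, the $\gamma$-sum of their outputs would be at least
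\[
(1-\epsilon-o_P(1))\,k\sqrt{2q_0r_0w/\pi}=(1-\epsilon-o_P(1))\,a\sqrt n .
\]
The copies that are not good change this by at most the sum of $|\gamma(\text{block})|$ over their $o_P(k)$ blocks. The sum of $\gamma(\text{block})^2$ over all blocks is $O_P(kw)$. By the Cauchy--Schwarz inequality, the change is $o_P(k\sqrt w)=o_P(\sqrt n)$. We also have $\beta|S|=o_P(\sqrt n)$. Finally, $S$ is one of at most $2^q$ sets of size $O(n/q)$, so Lemma~\ref{lem:lin} gives $f(S)=g(S)+o_P(\sqrt n)$. This proves \eqref{eq:goal}.

It remains to estimate $\vartheta=\theta/\sqrt n$. Fix $A>1$, and consider the event $1/A\le\vartheta\le A$. For each power $a$ of $1+\epsilon$ in $[1/A,2A]$, run $\mathcal S(\lfloor\sqrt q\rfloor,a)$ and query its output. This costs $o(q)$ queries. By Theorem~\ref{thm:lower}, w.h.p.\ no run with $a\le(1-\epsilon)\vartheta$ succeeds. By \eqref{eq:goal}, w.h.p.\ every run with $(1-2\epsilon)a>\vartheta$ succeeds. The smallest successful value $\hat a$ therefore satisfies
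\[
(1-\epsilon)\,\vartheta<\hat a\le\frac{1+\epsilon}{1-2\epsilon}\,\vartheta .
\]
Now run $\mathcal S$ with the remaining $q-o(q)$ queries and with $a=\hat a/((1-\epsilon)(1-2\epsilon))$. This parameter has finitely many possible values, so w.h.p.\ \eqref{eq:goal} holds for all of them, and no independence between the runs is needed. The output crosses and has size at most $(1+O(\epsilon))h_q^*$. The probability of failure is at most $\PP(\vartheta\notin[1/A,A])+o(1)$, and we conclude by letting $A\to\infty$ slowly enough.

\subsection{Many queries}
Put $\lambda=\sqrt{\ln(q^2/n)}$ and $t=(1-\epsilon)\lambda$. By Lemmas~\ref{lem:lin}, \ref{lem:fresh} and~\ref{lem:cal}, uniformly over the sets $G\subseteq P_3$ with $|G|\le\ln n$,
\begin{equation}\label{eq:small}
f(U\cup G)-\theta=\gamma'(G)+o_P(1).
\end{equation}
We first step back from the boundary by $t$. Query $U\cup\{i\}$ for $\lfloor\sqrt{2\pi}\,t\rfloor$ bits $i\in P_3$, and let $V$ be the set of those that give no crossing. By \eqref{eq:small} and the law of large numbers,
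\[
\gamma'(V)=\textstyle\sum_i\min(\gamma_i',0)+o_P(\lambda)=-t+o_P(\lambda).
\]
Next query $U\cup V\cup\{i\}$ for $\lfloor q/4\rfloor$ further fixed bits $i\in P_3$, and \emph{keep} those that give a crossing. By \eqref{eq:small}, w.h.p.\ every kept bit has $\gamma_i'\ge(1-2\epsilon)\lambda$, and every tested bit with $\gamma_i'\ge(1-\epsilon/2)\lambda$ is kept. Given $\cG_{P_3}$, the number of the latter is binomial with mean
\[
\sqrt n\,\exp\Big(\tfrac12\lambda^2\big(1-(1-\epsilon/2)^2+o_P(1)\big)\Big).
\]
Hence w.h.p.\ at least $\sqrt n$ bits are kept.

These bits were chosen for their effect at $x^U$, and we need their effect at $x$. W.h.p.\ $\Var(\gamma_i-\gamma_i'\mid\cG_{P_3})\le\epsilon^2/2$. In that case the sum of $(|\gamma_i-\gamma_i'|-\epsilon\lambda)_+$ over the tested bits has conditional mean at most $q\exp(-\lambda^2)=o(\sqrt n)$. With \eqref{eq:unif} and the bound on $\beta$, we obtain
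\[
f(S)\ge(1-3\epsilon)\lambda|S|-o_P(\sqrt n),
\]
uniformly over the sets $S$ of at most $\sqrt n$ kept bits. Starting from $x$, flip the kept bits one at a time for at most $\sqrt n$ steps, query after each flip, and stop at the first crossing. W.h.p.\ this occurs within $(1+O(\epsilon))\theta/\lambda$ flips. The total number of queries is $q/4+o(q)$. \qed

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}
Let $B$ be a standard Brownian motion. The process $X(t)=B(1)-2B(t)$ on $[0,1]$ has covariance $1-2|s-t|$. The variables $\phi(x^{(i)})/\sqrt Q$ have covariance $F(1-2|i-j|/n)$, and $F(t)\ge t$ on $[-1,1]$ by \cite[Proposition~1]{DKL}.

Slepian's inequality \cite{S} states that the probability that a centered Gaussian vector with unit variances has only positive entries does not decrease when its covariances increase. The same holds for negative entries. Hence, if $\eta$ is the first zero of $X$,
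\[
\PP(T_n>k)\ge\PP(\eta>k/n),\qquad k=0,\ldots,n-1,
\]
so $T_n/n$ stochastically dominates $\eta$.

Given $B(1)=2a$, the time $\eta$ is the first passage at $a$ of a Brownian bridge from $0$ to $2a$. By the Markov property, its density is $\frac{|a|}t\,p_t(a)\,p_{1-t}(a)/p_1(2a)$, where $p_t$ is the centered Gaussian density with variance $t$. Averaging over $B(1)$, the density of $\eta$ is
\[
\frac{2}{\pi t\sqrt{t(1-t)}}\int_0^\infty a\,\exp\left(-\frac{a^2}{2t(1-t)}\right)da=\frac2\pi\sqrt{\frac{1-t}t}.
\]
This is the Beta$(\frac12,\frac32)$ law, whose mean is $1/4$. \qed

\end{document}
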